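# Error Accumulation under Repeated Tensor-Train Rounding of Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental tensor-train (TT) algorithms limit their ranks by rounding the accumulated tensor from time to time. Each rounding perturbs all stored snapshots again, and the triangle inequality bounds the effect of $K$ roundings with tolerance $\tau$ by $K\tau$. We show that these errors add in squares, up to a factor that depends only on the number $d$ of physical modes. If snapshots are appended along one mode and all truncations are exact SVD truncations, the total error is at most $(2d-1)\sqrt K\,\tau$, regardless of the ranks, the singular values and the merge order. We then give a modified rounding for streams, with the same order of cost, whose error is at most $\sqrt{dK}\,\tau$. For $K\ge d$, both methods can have error arbitrarily close to $\sqrt{d(K-d+1)}\,\tau$. For general tensor formats, we prove that squared errors accumulate up to a constant if and only if the truncated matricizations form a tree. In contrast, errors can accumulate linearly, even for matrices, if two modes grow or if the truncations are only quasi-optimal.

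## 1. Introduction

Low-rank solvers for parametric equations deliver their solutions one at a time and in compressed form. To build a reduced-order model from such data, Shang, Guo and Peng [1] collect the snapshots in a single tensor train [2], whose last mode indexes the samples. Their algorithm, LR-iTT, enriches the TT cores whenever a snapshot is poorly represented, as does the earlier TT-ICE method [3]. Enrichment can only increase the ranks, so LR-iTT applies TT-rounding when they pass a threshold. Repeated rounding is also a basic step of the incremental method of Liu et al. [4], and it is an option in the hyper-reduced models of [5].

The error bound in [1, Theorem 4.1] assumes that this rounding step is never executed, whereas the compression experiments of that paper use it. The difficulty is that a rounding changes every snapshot already stored. That such errors can build up has been noted for the method of [4]; see [6, Section 2.5]. For $d\ge2$ physical modes, the only estimate we know of is the triangle inequality, which gives $K\tau$ after $K$ successive roundings with tolerance $\tau$. This raises the question of how far an early snapshot can drift.

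For $d=1$ the answer is known. In the incremental SVD with appended columns, the discarded matrices have mutually orthogonal rows, so their squared norms add [7]. The hierarchical approximate POD (HAPOD) of Himpe, Leibner and Rave extends the resulting bound to arbitrary merge trees [8, Theorem 3.3 and Remark 3.8]. This argument fails for tensor trains. A truncation at one cut can remove the data that determined an earlier truncation at another cut, and errors from different roundings can be almost parallel.

In this work, we show that the square-root law nevertheless holds. The idea is to compare the computed tensor with the tensors obtained by replaying only the truncations at the first $j$ cuts. The difference between two consecutive replays satisfies an exact Pythagorean recursion, although the errors themselves do not.

Our contributions, all in exact arithmetic, are the following.

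- **A square-root law for TT-rounding.** With one growing mode and SVD truncations, the total error is at most $2d-1$ times the root-sum-square of the truncation errors (Theorem 4.3). This gives an error bound for LR-iTT with rounding (Corollary 4.4), and it also covers parallel merging.
- **A rounding with the optimal constant.** Carrying one small Gram matrix per cut reduces the factor to $\sqrt d$ (Theorem 4.7), and this value is sharp (Theorem 6.1). Standard rounding approaches the same factor when the retained singular values are large compared with the total discarded norm (Theorem 4.5). Without that assumption, its best constant lies between $\sqrt d$ and $2d-1$, and we do not determine it.
- **The range of validity.** A constant independent of the number of truncations exists exactly for tree formats (Theorem 5.1). Accumulation can be linear if two modes grow or if the SVD is replaced by a quasi-optimal projection (Propositions 6.2 and 6.3).

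Section 2 sets up the problem, and Section 3 describes the modified rounding. Section 4 proves the error bounds and estimates the cost. Section 5 treats other formats, Section 6 gives worst-case examples, and Section 7 concludes.

## 2. Tensor train representations and repeated rounding

### 2.1. Unfoldings and TT-rounding

Tensors have $d$ physical modes of sizes $n_1,\dots,n_d$, followed by a sample mode. The symbol $\|\cdot\|$ denotes the Frobenius norm. For $1\le j\le d$, the unfolding $X_{\langle j\rangle}$ at *cut* $j$ has its rows indexed by modes $1,\dots,j$. We write $\Gamma_j(X)=X_{\langle j\rangle}X_{\langle j\rangle}^T$. For $i\le j$, the matrix $X_{\langle i\rangle}Y_{\langle i\rangle}^T$ is a partial trace of $X_{\langle j\rangle}Y_{\langle j\rangle}^T$. Consequently,

$$X_{\langle j\rangle}Y_{\langle j\rangle}^T=0\quad\Longrightarrow\quad \Gamma_i(X+Y)=\Gamma_i(X)+\Gamma_i(Y),\qquad i\le j. \tag{2.1}$$

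A left-orthogonal TT representation has cores $\mathcal U_j\in\mathbb R^{r_{j-1}\times n_j\times r_j}$, with $r_0=1$, whose left unfoldings $U_j\in\mathbb R^{r_{j-1}n_j\times r_j}$ have orthonormal columns. Together with a coefficient matrix $C$, they define

$$\Phi_0=1,\qquad \Phi_j=(\Phi_{j-1}\otimes I_{n_j})U_j,\qquad X_{\langle d\rangle}=\Phi_dC.$$

A *truncation at cut $j$* replaces $X_{\langle j\rangle}$ by $PX_{\langle j\rangle}$, where $P$ is the orthogonal projector onto a set of left singular vectors of $X_{\langle j\rangle}$. In particular, $P$ commutes with $\Gamma_j(X)$.

A *sweep with tolerance $\tau$* truncates at cuts $1,\dots,d$ in turn. At each cut it discards as many of the smallest singular values as possible, subject to an error of at most $\tau/\sqrt d$. TT-rounding performs such a sweep using only the cores [2].

### 2.2. Insertions and truncations

Let $A$ be the tensor whose slices $A^1,\dots,A^{n_\mu}$ are the inserted snapshots. It is convenient to regard all slices as present from the start, and to let each truncation act only on those that have arrived.

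A *history* is a sequence of truncations $t=1,\dots,T$. Truncation $t$ has a cut $c_t$ and an *active set* $J_t\subseteq\{1,\dots,n_\mu\}$. It truncates the subtensor formed by the slices in $J_t$ and leaves the other slices unchanged. We require that

$$s<t\quad\Longrightarrow\quad J_s\subseteq J_t\ \text{ or }\ J_s\cap J_t=\varnothing. \tag{2.2}$$

For a *stream*, $J_t=\{1,\dots,k_t\}$ with $k_t$ nondecreasing. Condition (2.2) also holds for parallel compression, in which tensors are concatenated along the sample mode and rounded at the nodes of a merge tree.

Once its projector has been chosen, truncation $t$ is an orthogonal projector $\mathcal P_t$ on the space of tensors. Set

$$\Psi_0=A,\qquad \Psi_t=\mathcal P_t\Psi_{t-1},\qquad E_t=\Psi_{t-1}-\Psi_t,\qquad \psi=\Psi_T.$$

The *discarded energies* are

$$B_j=\sum_{t:\,c_t=j}\|E_t\|^2,\qquad B=\sum_{j=1}^dB_j=\|A\|^2-\|\psi\|^2.$$

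Sweeps with tolerances $\tau_1,\dots,\tau_K$ give $B\le\sum_\ell\tau_\ell^2$. All results below are deterministic, so the snapshots, cuts and tolerances may be chosen adaptively.

We use the following facts about LR-iTT, with either of its enrichment rules [1, Section 3.1 and Theorem 4.1]. Let $\epsilon$ be its residual tolerance, and suppose that the stored cores are left-orthogonal. An update with an incoming snapshot $A^k_{\rm in}$, before any rounding, preserves left-orthogonality, the earlier slices and the existing columns of every $\Phi_j$. The inserted slice $A^k$ is the orthogonal projection of $A^k_{\rm in}$ onto the range of the enlarged $\Phi_d$, and

$$\|A^k_{\rm in}-A^k\|\le\sqrt d\,\epsilon. \tag{2.3}$$

## 3. Incremental rounding with carried Gram matrices

### 3.1. Construction (GC-rounding)

Standard rounding chooses the basis at cut $j$ from the current tensor, which has already lost whatever was discarded at the later cuts. Our variant for streams, called *Gram-carrying rounding* (GC-rounding), keeps that information.

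**(a) Auxiliary tensors.** Conceptually, we maintain tensors $X_0,\dots,X_d$ and append every inserted snapshot to all of them. A rounding with tolerance $\tau$ visits $j=1,\dots,d$. It computes the truncation of $X_j$ at cut $j$ with error at most $\tau/\sqrt d$, by the rule of Section 2.1. It then applies the resulting projector to $X_j,\dots,X_d$. Thus $X_0=A$, and the output is $\psi=X_d$.

**(b) Stored quantities.** The auxiliary tensors are never formed. We store left-orthogonal cores, a coefficient matrix $C$, and matrices $G_j\in\mathbb R^{r_j\times r_j}$ such that

$$\psi_{\langle d\rangle}=\Phi_dC,\qquad \Gamma_j(X_j)=\Phi_jG_j\Phi_j^T,\qquad j=1,\dots,d. \tag{3.1}$$

**(c) Update.** Snapshots are inserted by LR-iTT. The matrices $G_j$ are brought up to date only when a rounding is requested.

> **Algorithm 3.1** (GC-rounding)
>
> **Input:** the cores, $C$, the matrices $G_j$ from the previous rounding (initially zero), and the tolerance $\tau$. Let $C_{\rm new}$ contain the columns of $C$ inserted since that rounding.
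>
> 1. Set $H_d=C_{\rm new}C_{\rm new}^T$. For $j=d,\dots,2$, set $H_{j-1}=\sum_{i=1}^{n_j}\mathcal U_j(:,i,:)\,H_j\,\mathcal U_j(:,i,:)^T$.
> 2. Pad each $G_j$ with zeros to size $r_j\times r_j$ and add $H_j$.
> 3. Set $T_0=1$. For $j=1,\dots,d$:
>    - Form $Y_j=(T_{j-1}\otimes I_{n_j})U_j$.
>    - Let $U_j'$ contain the left singular vectors retained in the truncated SVD of $Y_jG_j^{1/2}$ with error at most $\tau/\sqrt d$.
>    - Set $T_j=(U_j')^TY_j$ and $G_j'=T_jG_jT_j^T$.
> 4. Set $C'=T_dC$.
>
> **Output:** $U_j'$, $G_j'$ and $C'$.

**Lemma 3.1.** *Algorithm 3.1 performs the rounding described in (a), and its output satisfies (3.1).*

*Proof.* Taking partial traces shows that the new snapshots have Gram matrix $\Phi_jH_j\Phi_j^T$ at cut $j$. Hence (3.1) holds after step 2.

Let $\Phi_j'$ be built from the new cores. We claim that applying the projectors of cuts $1,\dots,j$, in this order, maps $\Phi_j$ to $\Phi_j'T_j$. This is trivial for $j=0$. If it holds for $j-1$, then the first $j-1$ projectors map $\Phi_j$ to $(\Phi_{j-1}'\otimes I)Y_j$. When cut $j$ is reached, we therefore have

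$$\Gamma_j(X_j)=(\Phi_{j-1}'\otimes I)\,Y_jG_jY_j^T\,(\Phi_{j-1}'\otimes I)^T.$$

The retained left singular vectors are thus the columns of $\Phi_j'$. Their projector maps $(\Phi_{j-1}'\otimes I)Y_j$ to $\Phi_j'T_j$, which proves the claim. The formulas for $G_j'$ and $C'$ follow, because later cuts do not change $X_j$. $\square$

### 3.2. Comparison with existing methods

Gram matrices are a standard tool for truncating tensors [9, 10], but there they are computed from the current tensor. Algorithm 3.1 carries them from one rounding to the next, much as HAPOD carries its weighted modes [8]. For $d=1$ it reduces to the incremental HAPOD. Since it remembers more energy than the current tensor contains, it can retain directions that TT-rounding would discard. We make no claim about the resulting ranks.

## 4. Theoretical properties

### 4.1. Approximation properties of TT-rounding

Fix a history. For $0\le j\le d$ and $0\le t\le T$, let $\mathcal L_j^t$ be the product of all $\mathcal P_s$ with $s>t$ and $c_s\le j$, where later factors stand on the left. Empty products are the identity. These operators are contractions, and $\mathcal L_d^0A=\psi$. With $\mathcal D_j^t=\mathcal L_{j-1}^t-\mathcal L_j^t$, we obtain

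$$A-\psi=\sum_{j=1}^d\mathcal D_j^0A. \tag{4.1}$$

We first record which orthogonality relations survive the later truncations.

**Lemma 4.1 (Orthogonality under later truncations).** *Fix $t$. Let $\mathcal M$ and $\mathcal N$ be linear combinations of products of operators $\mathcal P_s$ with $s>t$ and $c_s\le c_t$. Then $\langle\mathcal M\Psi_t,\mathcal NE_t\rangle=0$.*

*Proof.* None of the operators mixes different slices, and $E_t$ vanishes outside $J_t$. Hence only the slices in $J_t$ contribute to the inner product.

Let $W$ be the unfolding at cut $c_t$ of these slices of $\Psi_{t-1}$, and let $P$ be the projector of truncation $t$. The corresponding unfoldings of $\Psi_t$ and $E_t$ are $PW$ and $(I-P)W$. By (2.2), each $\mathcal P_s$ with $s>t$ acts on all slices in $J_t$ or on none of them. If $c_s\le c_t$, it therefore acts on these unfoldings by left multiplication. So $\mathcal M$ and $\mathcal N$ act by matrices $M$ and $N$, and

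$$\langle\mathcal M\Psi_t,\mathcal NE_t\rangle=\operatorname{tr}\big(M\,PWW^T(I-P)\,N^T\big).$$

This vanishes because $P$ commutes with $WW^T$. $\square$

The next lemma computes the terms in (4.1) by a recursion that runs backward in time.

**Lemma 4.2 (Error increments).** *Let $F_j(t)=\|\mathcal D_j^t\Psi_t\|^2$. Then $F_j(T)=0$ and*

$$F_j(t-1)-F_j(t)=\begin{cases}0,&c_t<j,\\[2pt] \|\mathcal L_{j-1}^tE_t\|^2,&c_t=j,\\[2pt] \|\mathcal D_j^tE_t\|^2,&c_t>j.\end{cases}$$

*Proof.* Since $\mathcal D_j^T=0$, we have $F_j(T)=0$. Recall that $\Psi_{t-1}=\Psi_t+E_t$ and $\mathcal P_t\Psi_{t-1}=\Psi_t$.

If $c_t<j$, then $\mathcal D_j^{t-1}=\mathcal D_j^t\mathcal P_t$, and so $\mathcal D_j^{t-1}\Psi_{t-1}=\mathcal D_j^t\Psi_t$.

If $c_t=j$, then $\mathcal D_j^{t-1}=\mathcal L_{j-1}^t-\mathcal L_j^t\mathcal P_t$, and so

$$\mathcal D_j^{t-1}\Psi_{t-1}=\mathcal D_j^t\Psi_t+\mathcal L_{j-1}^tE_t.$$

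If $c_t>j$, then $\mathcal D_j^{t-1}=\mathcal D_j^t$, and so

$$\mathcal D_j^{t-1}\Psi_{t-1}=\mathcal D_j^t\Psi_t+\mathcal D_j^tE_t.$$

In the last two cases, the operators on the right involve only cuts at most $j\le c_t$. The two summands are therefore orthogonal by Lemma 4.1. $\square$

We can now prove the main result.

**Theorem 4.3.** *Every history satisfies*

$$\|A-\psi\|\le\sum_{j=1}^d\Big(B_j+4\sum_{i>j}B_i\Big)^{1/2}\le(2d-1)\big(\|A\|^2-\|\psi\|^2\big)^{1/2}.$$

*In particular, $K$ sweeps with tolerance at most $\tau$ give $\|A-\psi\|\le(2d-1)\sqrt K\,\tau$.*

*Proof.* The operators $\mathcal L_{j-1}^t$ and $\mathcal D_j^t$ have norms at most $1$ and $2$, respectively. Summing Lemma 4.2 over $t$ gives

$$\|\mathcal D_j^0A\|^2=F_j(0)\le B_j+4\sum_{i>j}B_i.$$

The first inequality now follows from (4.1). The term with $j=d$ is at most $\sqrt B$, and each of the others is at most $2\sqrt B$. $\square$

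For $d=1$, the proof recovers the known identity $\|A-\psi\|^2=B$. For every $d$, the bound can be evaluated from the discarded singular values, without access to the original snapshots. It also removes the no-rounding assumption from [1, Theorem 4.1].

**Corollary 4.4 (LR-iTT with rounding).** *Suppose that LR-iTT performs TT-roundings with absolute tolerances $\tau_1,\dots,\tau_K$. Let $\ell(k)$ be the first rounding after the insertion of snapshot $k$, with $\ell(k)=K+1$ if there is none. Then*

$$\|A_{\rm in}^k-\psi(:,\dots,:,k)\|\le\sqrt d\,\epsilon+(2d-1)\Big(\sum_{\ell=\ell(k)}^K\tau_\ell^2\Big)^{1/2}.$$

*If every rounding uses the relative tolerance $\epsilon_{\rm tt}$, then*

$$\|A_{\rm in}-\psi\|\le\sqrt{d\,n_\mu}\,\epsilon+(2d-1)\sqrt K\,\epsilon_{\rm tt}\|A_{\rm in}\|.$$

*Proof.* For the first bound, apply Theorem 4.3 to the part of the history that follows the insertion of snapshot $k$. The $k$-th slice of its initial tensor is $A^k$, so (2.3) completes the argument.

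For the second bound, insertions and truncations are orthogonal projections, so $\tau_\ell\le\epsilon_{\rm tt}\|A\|\le\epsilon_{\rm tt}\|A_{\rm in}\|$. Apply Theorem 4.3 to the whole history, and sum the squares in (2.3) over $k$. $\square$

The constant improves when the retained singular values are well separated from the discarded ones.

**Theorem 4.5 (Separated singular values).** *Suppose that the history consists of sweeps with tolerance at most $\tau$, and that every retained singular value is at least $\sigma>\tau$. Then*

$$\|A-\psi\|\le\exp\Big(\frac{B}{2(\sigma^2-\tau^2)}\Big)\sqrt{dB}.$$

*Proof.* Fix $j$ and a truncation $t$ with $c_t>j$. Compute Gram matrices on the slices in $J_t$, and let $P$ be the projector used at cut $j$ in the same sweep.

Just after that cut, $\Gamma_j$ has the same range as $P$ and satisfies $\Gamma_j\succeq\sigma^2P$. By (2.1), each later truncation $s$ of the sweep subtracts the positive semidefinite matrix $\Gamma_j(E_s)$ from it. The range of this matrix therefore lies in that of $P$, and so $\Gamma_j(E_s)\preceq\|E_s\|^2P$. It follows that

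$$\Gamma_j(\Psi_t)\succeq(\sigma^2-\tau^2)P,\qquad \Gamma_j(E_t)\preceq\kappa_t\,\Gamma_j(\Psi_t),\qquad \kappa_t=\frac{\|E_t\|^2}{\sigma^2-\tau^2}.$$

On the slices in $J_t$, the operator $\mathcal D_j^t$ multiplies the unfolding at cut $j$ by a single matrix $D$. Hence

$$\|\mathcal D_j^tE_t\|^2=\operatorname{tr}\big(D\,\Gamma_j(E_t)D^T\big)\le\kappa_tF_j(t).$$

Lemma 4.2 now gives $F_j(0)\le B_j\prod_t(1+\kappa_t)\le B_j\exp\big(B/(\sigma^2-\tau^2)\big)$. Substitute this into (4.1) and use $\sum_j\sqrt{B_j}\le\sqrt{dB}$. $\square$

### 4.2. Approximation properties of GC-rounding

GC-rounding achieves the factor $\sqrt d$ with no separation assumption. Let $Z_j=X_{j-1}-X_j$.

**Lemma 4.6 (Orthogonality of consecutive auxiliary tensors).** *After every insertion and every truncation,*

$$(X_j)_{\langle j\rangle}(Z_j)_{\langle j\rangle}^T=0,$$

*and $\|Z_j\|^2$ is at most the sum of the squared truncation errors incurred so far at cut $j$. Moreover, $\Gamma_i(X_j)\preceq\Gamma_i(X_i)$ for $i\le j$.*

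*Proof.* We prove the first two statements by induction, writing $X$ and $Z$ for the unfoldings of $X_j$ and $Z_j$ at cut $j$.

An insertion appends zero columns to $Z$. A truncation at a cut greater than $j$ changes neither matrix. A truncation at a cut less than $j$ multiplies both on the left by the same orthogonal projector. In these cases both statements are preserved.

A truncation at cut $j$ replaces $X$ by $PX$ and $Z$ by $Z+(I-P)X$. Then

$$PX\big(Z+(I-P)X\big)^T=PXZ^T+PXX^T(I-P)=0.$$

Also $\langle(I-P)X,Z\rangle=\operatorname{tr}((I-P)XZ^T)=0$, so $\|Z\|^2$ increases by exactly $\|(I-P)X\|^2$.

Finally, (2.1) gives $\Gamma_i(X_j)\preceq\Gamma_i(X_{j-1})$ for $i\le j$. Iterating yields the last statement. $\square$

**Theorem 4.7.** *For any stream, GC-rounding with tolerances $\tau_1,\dots,\tau_K$ satisfies*

$$\|A-\psi\|^2\le d\big(\|A\|^2-\|\psi\|^2\big)\le d\sum_{\ell=1}^K\tau_\ell^2.$$

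*Proof.* Lemma 4.6 gives $\|Z_j\|^2=\|X_{j-1}\|^2-\|X_j\|^2$ and $\|Z_j\|^2\le\sum_\ell\tau_\ell^2/d$. Since $A-\psi=\sum_jZ_j$, the result follows from the Cauchy–Schwarz inequality. $\square$

### 4.3. Complexity analysis

Let the mode sizes be at most $n$, let the ranks be at most $r$, and suppose that $k$ snapshots are stored. In Algorithm 3.1, the recursion for $H_j$, the products and the SVD cost $O(nr^3)$ per cut. Forming $H_d$ and $C'$ costs $O(kr^2)$. The total is $O(dnr^3+kr^2)$, the same order as for TT-rounding [1, Section 4.2]. The additional storage is $O(dr^2)$.

## 5. Extension to other tensor formats

A cut can be any nonempty set $S\subseteq\{1,\dots,d\}$ of physical modes, which then index the rows of the unfolding. Histories are defined as before, with cuts $S_t$. A family $\mathcal F$ of cuts is *laminar* if any two of its members are nested or disjoint, that is, if they can be arranged in a tree.

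Laminar families describe the Tucker and hierarchical Tucker formats, as well as tensor trains whose sample mode is in any position. We assume that truncations are performed sequentially, so that each SVD is taken of the current tensor, as in [11].

**Theorem 5.1.** *Let $\mathcal F$ be a family of cuts.*

1. *If $\mathcal F$ is laminar, then every history with cuts in $\mathcal F$ satisfies $\|A-\psi\|\le2|\mathcal F|\sqrt B$.*
2. *If $\mathcal F$ is not laminar, then $\|A-\psi\|/\sqrt B$ is unbounded over streams with cuts in $\mathcal F$. This holds with mode sizes at most three, and with each truncation discarding at most the smallest nonzero singular value.*

*Proof.* Part 2 is proved in Appendix A. For part 1, let $\mathcal L_S^t$ and $\widetilde{\mathcal L}_S^t$ be the ordered products of the $\mathcal P_s$ with $s>t$ and with $S_s\subseteq S$ and $S_s\subsetneq S$, respectively. Set $\mathcal D_S^t=\widetilde{\mathcal L}_S^t-\mathcal L_S^t$.

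The proof of Lemma 4.1 applies with $S_s\subseteq S_t$ in place of $c_s\le c_t$. Hence the three cases of Lemma 4.2 carry over to $S_t\subsetneq S$, $S_t=S$ and $S_t\supsetneq S$.

The remaining case is $S_t\cap S=\varnothing$, where

$$\mathcal D_S^{t-1}\Psi_{t-1}=\mathcal D_S^t\Psi_t+\mathcal D_S^tE_t.$$

Here $\mathcal P_t$ commutes with $\mathcal D_S^t$, since they act on disjoint modes of each slice. It therefore fixes the first summand and annihilates the second, so the two are again orthogonal. Summing over $t$ gives $\|\mathcal D_S^0A\|\le2\sqrt B$ for every $S\in\mathcal F$.

Now omit the superscript $0$. The maximal members $R$ of $\mathcal F$ properly contained in $S$ are disjoint, so $\widetilde{\mathcal L}_S$ is the product of the commuting contractions $\mathcal L_R$. For contractions $\mathcal M$ and $\mathcal N$,

$$\|(I-\mathcal M\mathcal N)A\|\le\|(I-\mathcal M)A\|+\|(I-\mathcal N)A\|.$$

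Consequently,

$$\|(I-\mathcal L_S)A\|\le\|\mathcal D_SA\|+\sum_R\|(I-\mathcal L_R)A\|.$$

The tensor $\psi$ is obtained from $A$ by applying the operators $\mathcal L_S$ of the maximal members of $\mathcal F$. Induction over the tree therefore gives $\|A-\psi\|\le\sum_{S\in\mathcal F}\|\mathcal D_SA\|\le2|\mathcal F|\sqrt B$. $\square$

## 6. Worst-case examples

The examples use the classical observation that projections onto a slowly rotating line move a vector far while losing little of its norm. The task is to make SVD truncations perform these projections. For an angle $\theta>0$, let

$$u_j=(\cos j\theta,\ \sin j\theta)^T,\qquad v_j=(-\sin j\theta,\ \cos j\theta)^T,\qquad a_j=\cos^j\theta,\qquad b_j=a_{j-1}\sin\theta.$$

Then $a_{j-1}u_{j-1}=a_ju_j-b_jv_j$.

### 6.1. Sharpness of the factor $\sqrt d$

**Theorem 6.1.** *Let $1\le d\le K$ and $0<\gamma<1$. There is a stream of rank-one snapshots, inserted in batches and rounded $K$ times with a common tolerance $\tau$, on which TT-rounding and GC-rounding return the same $\psi\ne A$, with*

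$$\|A-\psi\|\ge\gamma\sqrt{d(K-d+1)}\;\tau\qquad\text{and}\qquad\|A-\psi\|^2\ge\gamma^2d\big(\|A\|^2-\|\psi\|^2\big).$$

*Proof.* Take $\theta$ small, and set

$$M=\theta^{-2},\qquad \delta=\sin\theta\,\sqrt{1+M^{-2}},\qquad \tau=\sqrt d\,\delta,\qquad y_j=Mu_j+\frac{a_jb_j}{M}v_j.$$

**(a) One copy.** Let all physical modes have size two. On modes $2,\dots,d$, let $f_d=e_1\otimes\cdots\otimes e_1$. For $j<d$, let $f_j$ be obtained from $f_d$ by placing $e_2$ in mode $j+1$.

We first insert the snapshot $x=u_0\otimes f_d$. At stage $j=1,\dots,d$, we insert the snapshot $p_j=y_j\otimes f_j$ and round. We claim that TT-rounding at stage $j$ changes the first factor of $x$ to $a_ju_j$, changes that of $p_j$ to $Mu_j$, and changes nothing else.

Assume this for the earlier stages, and consider the unfolding at cut $i$. Each $p_l$ with $l<i$ occupies its own rows and its own column, and gives a singular value of at least $M$. The remaining nonzero entries form a block with two rows. Its columns are the first factors of $x$ and of the $p_l$ with $i\le l\le j$.

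- If $i<j$, the block contains the columns $Mu_i$ and $Mu_{i+1}$, or $Mu_i$ and $y_{i+1}$. Both of its singular values are at least $M\sqrt{1-\cos\theta}-1$, which tends to infinity as $\theta\to0$.
- If $i=j$, its columns are $a_ju_j-b_jv_j$ and $y_j$. Its Gram matrix is
$$(a_j^2+M^2)\,u_ju_j^T+b_j^2(1+a_j^2/M^2)\,v_jv_j^T,$$
so the singular value belonging to $v_j$ is at most $\delta$.
- If $i>j$, it has the single column $a_ju_j$.

For small $\theta$, every nonzero singular value other than the one belonging to $v_j$ at cut $j$ exceeds $1/2>\delta$. The sweep therefore removes exactly this direction, which proves the claim. After stage $d$, all nonzero singular values exceed $1/2$, and further sweeps have no effect.

GC-rounding behaves in the same way. At stage $j$, the tensors $X_i$ with $i\ge j$ agree with the tensor just described. For $i<j$, the block of $X_i$ at cut $i$ contains $Mu_i$ and $y_{i+1}$, so no nonzero singular value is discarded there. The same holds for $i<d$ in sweeps after stage $d$. By the last statement of Lemma 4.6, each projector removes only the discarded direction from the tensors to which it is applied.

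The final error in $x$ is $\|u_0-a_du_d\|\ge\sin d\theta$, and the discarded energy is at most $d\delta^2$.

**(b) Staggered copies.** Take $m=K-d+1$ copies, placed in mutually orthogonal planes of a first mode of size $2m$. Copy $q$ undergoes stage $j$ in rounding $q+j-1$. All unfoldings are block diagonal with respect to the copies. In each rounding and at each cut, at most one copy has a nonzero singular value below $1/2$. The copies therefore evolve as in (a), and

$$\|A-\psi\|\ge\sqrt m\,\sin d\theta,\qquad \|A\|^2-\|\psi\|^2\le m\,d\,\delta^2=m\tau^2.$$

Since $\sin(d\theta)/\delta\to d$ as $\theta\to0$, both assertions follow. $\square$

In this example the retained singular values exceed $1/2$, while $B\to0$. Hence the factor $\sqrt d$ is sharp in Theorem 4.5 as well as in Theorem 4.7.

### 6.2. Two growing modes

For incremental SVDs with mixed update types, a cumulative bound follows from the triangle inequality [12, Proposition 1]. The next example shows that its linear growth cannot be improved.

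**Proposition 6.2.** *For every $K\ge5$, there is a matrix built by appending columns and rows, with $K$ intermediate SVD truncations of error at most $\tau$, whose final error is at least $(\sqrt2/\pi)K\tau$. Each truncation discards only the smallest nonzero singular value.*

*Proof.* Let $\theta=\pi/(2K)$ and $\tau=\sqrt2\,\theta$, and let $\Lambda$ be large. Start with the single column $x=u_0$.

Before step $j$, the matrix has columns $x,p_1,\dots,p_{j-1}$. Let $q$ be the normalized component of $(v_j;0)$ orthogonal to $p_1,\dots,p_{j-1}$, and write $x=x'+\beta q$ with $x'\perp q$. Append the column $x'-\beta q$. Then $q$ is a left singular vector with singular value $\sqrt2|\beta|$. Discarding it turns both $x$ and the new column into $x'$, and preserves the other columns. Finally, append a row whose only nonzero entry is $\Lambda$, in the new column. Call that column $p_j$.

Each $p_i$ equals $\Lambda e_{i+2}$ plus a vector of norm at most one. As $\Lambda\to\infty$, induction gives $q\to(v_j;0)$, $x'\to(a_ju_j;0)$ and $|\beta|\to b_j<\theta$.

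The matrix left by the truncation has rank $j$. Its smallest nonzero singular value is at least that of $[x',p_1/\Lambda,\dots,p_{j-1}/\Lambda]$, which tends to $a_j\ge1-\pi^2/(8K)>\tau$. For large $\Lambda$, each truncation therefore discards the smallest nonzero singular value and has error below $\tau$.

Since $u_K\perp u_0$, the error in the first column tends to $\sqrt{1+a_K^2}$. This exceeds $1=(\sqrt2/\pi)K\tau$. $\square$

### 6.3. Quasi-optimal truncations

**Proposition 6.3.** *Fix $\eta>0$. For all sufficiently large $K$, there is a stream with $d=1$ and a sequence of $K$ rank-one orthogonal projections with the following properties. At each step, the best rank-one error is $\delta$, and the projection error is at most $\sqrt{1+\eta}\,\delta$. The final error is at least $(2/\pi)\sqrt\eta\,K\delta$.*

*Proof.* Let $\theta=\pi/(2K)$ and $\delta=\theta/\sqrt\eta$, with $K$ so large that $\delta<a_K$. Start with $(u_0;0)\in\mathbb R^3$. At step $j$, append $\delta e_3$ and project onto $(u_j;0)$.

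Before this projection, the nonzero singular values are $a_{j-1}$ and $\delta$. The squared projection error is $\delta^2+b_j^2\le(1+\eta)\delta^2$. The first column ends orthogonal to $(u_0;0)$, so its error is at least $1=(2/\pi)\sqrt\eta\,K\delta$. $\square$

Thus quasi-optimality of the individual roundings does not by itself imply the square-root law.

## 7. Conclusions

For data that grow along one mode, repeated SVD-based TT-rounding has a total error of at most $2d-1$ times the root-sum-square of the individual errors. A rounding tolerance proportional to $K^{-1/2}$, rather than $K^{-1}$, therefore suffices to reach a prescribed accuracy. For streams, carrying Gram matrices lowers the factor to the sharp value $\sqrt d$ at the same order of cost. A bound of this form extends to all tree formats and to no other family of cuts.

Two questions remain open. The first is whether standard TT-rounding has a constant of order $\sqrt d$ without the separation assumption of Theorem 4.5. The second is how the ranks produced by the two methods compare with those of an offline decomposition.

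## Appendix A. Proof of Theorem 5.1, part 2

We reduce two crossing cuts to alternating projections onto a fixed plane and a slowly changing subspace. The idea of emulating a rotating line by long alternations of this kind is due to Paszkiewicz [13]; see also Kopecká and Müller [14].

**(a) Reduction to two matrices with a common row.** Let $S,S'\in\mathcal F$ be neither nested nor disjoint. Choose one mode from each of $S\setminus S'$, $S\cap S'$ and $S'\setminus S$, in this order. Give these modes the basis $e_0,e_1,e_2$, and give all other physical modes size one. For a row $f\in\mathbb R^{1\times k}$ and matrices $G,H\in\mathbb R^{2\times k}$, consider the tensor

$$e_0\otimes e_0\otimes e_0\otimes f+\sum_{i=1}^2\Big(e_i\otimes e_1\otimes e_0\otimes G(i,:)+e_0\otimes e_2\otimes e_i\otimes H(i,:)\Big).$$

Apart from zero rows, its unfolding at $S$ is block diagonal. The blocks are the three-row matrix $[f;G]$ and a single row of norm $\|H\|$. At $S'$, the blocks are $[f;H]$ and a single row of norm $\|G\|$. Each of our truncations discards the third singular value of the three-row block, which preserves the form of the tensor.

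**(b) The stream.** Fix positive integers $N$ and $p$, let $\theta=\pi/(2N)$, and let $\eta>0$ be small. Start with two snapshots, given by $f=\eta u_0^T$ and $G=H=I_2$.

In phase $j=1,\dots,N$, append one snapshot whose entries in $f$ and $H$ are zero and whose column in $G$ is

$$g_j=p^{-(N+1-j)}v_j.$$

Then repeat $m_j=p^{2(N+1-j)+1}$ times a truncation at $S$ followed by a truncation at $S'$.

**(c) The limit $\eta\to0$.** Suppose that $f/\eta\to f_*$ and $G\to G_*$, where $G_*$ has rank two. Let $q$ be the third left singular vector of $W=[f;G]$, and let $\Pi$ be the projector onto its two leading right singular vectors. Then $q$ tends, up to sign, to $(1,0,0)^T$, and $\Pi$ tends to the projector $\Pi_*$ onto the row space of $G_*$.

The discarded matrix is $W(I-\Pi)=qq^TW$. Its first row is $f(I-\Pi)$, so it equals $q\,f(I-\Pi)/q_1$. After division by $\eta$, it converges to the matrix with first row $f_*(I-\Pi_*)$ and other rows zero. The same holds with $H$ in place of $G$.

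The number of truncations does not depend on $\eta$. By induction, the limits of $G$ and $H$ in phase $j$ are

$$G_*=[I_2,g_1,\dots,g_j],\qquad H_*=[I_2,0].$$

Each truncation projects $f_*$ orthogonally onto the row space of one of these matrices. The discarded singular values are $O(\eta)$, while the other nonzero ones are at least $1-o(1)$.

Let $V_j=\sum_{i\le j}g_ig_i^T$, so that $G_*G_*^T=I+V_j$. A pair of truncations maps $f_*=(z^T,0)$ to $(z^T(I+V_j)^{-1},0)$. With

$$z_N=(I+V_N)^{-m_N}\cdots(I+V_1)^{-m_1}u_0,$$

we obtain

$$\frac{\|A-\psi\|}{\eta}\to\|u_0-z_N\|,\qquad \frac{B}{\eta^2}\to1-\|z_N\|^2.$$

The second limit holds because every limiting step is an orthogonal projection.

**(d) The limit $p\to\infty$.** The resolvent identity and a telescoping sum give, in the spectral norm,

$$\big\|(I+V_j)^{-m_j}-(I+g_jg_j^T)^{-m_j}\big\|_2\le m_j\|V_{j-1}\|_2\le N/p.$$

The matrix $(I+g_jg_j^T)^{-m_j}$ fixes $u_j$ and multiplies $v_j$ by a factor of at most $(1+m_j\|g_j\|^2)^{-1}=(1+p)^{-1}$. Hence $(I+V_j)^{-m_j}\to u_ju_j^T$, and $z_N\to a_Nu_N$.

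Since $u_N\perp u_0$, we have $\|u_0-a_Nu_N\|\ge1$. Moreover, $1-a_N^2\le N\sin^2\theta\le\pi^2/(4N)$. The supremum of $\|A-\psi\|/\sqrt B$ is therefore at least $2\sqrt N/\pi$, for every $N$. $\square$

## References

[1] S. Shang, W. Guo and Z. Peng, *Incremental tensor-train compression from streaming TT-formatted data with applications to reduced-order modeling of linear kinetic equations*, arXiv:2606.26900, 2026.

[2] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33 (2011).

[3] D. Aksoy, D. J. Gorsich, S. Veerapaneni and A. A. Gorodetsky, *An incremental tensor train decomposition algorithm*, SIAM J. Sci. Comput. 46 (2024); arXiv:2211.12487.

[4] H. Liu, L. T. Yang, Y. Guo, X. Xie and J. Ma, *An incremental tensor-train decomposition for cyber-physical-social big data*, IEEE Trans. Big Data 7 (2021).

[5] X. Wu and Z. Peng, *A hyper-reduced reduced order model built from streaming tensor train data*, arXiv:2611.29190, 2026.

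[6] M. Martínez Aguilar, H. Al Daas and L. Grigori, *Randomized incremental tensor train decomposition with applications to dynamic mode decomposition*, arXiv:2612.06048, 2026.

[7] Y. Chahlaoui, K. Gallivan and P. Van Dooren, *Recursive calculation of dominant singular subspaces*, SIAM J. Matrix Anal. Appl. 25 (2003).

[8] C. Himpe, T. Leibner and S. Rave, *Hierarchical approximate proper orthogonal decomposition*, SIAM J. Sci. Comput. 40 (2018); arXiv:1607.05210.

[9] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl. 31 (2010).

[10] H. Al Daas, G. Ballard and L. Manning, *Parallel tensor train rounding using Gram SVD*, Proc. IEEE IPDPS, 2022.

[11] N. Vannieuwenhoven, R. Vandebril and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput. 34 (2012).

[12] S. Staykov, *Incremental SVD for large-scale dynamic matrices: accuracy, subspace stability, refresh strategies, and financial factor-based risk models*, arXiv:2605.24514, 2026.

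[13] A. Paszkiewicz, *The Amemiya–Ando conjecture falls*, arXiv:1203.3354, 2012.

[14] E. Kopecká and V. Müller, *A product of three projections*, Studia Math. 223 (2014).
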